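\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title[A computer-free bound for a spherical strip]
{A computer-free bound for a spherical strip\\ and the $\mathsf{E}_8$ hemisphere code}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we prove by hand a special case of the theorem of Dostert, de Laat,
and Moustrou that the hemisphere in $\R^8$ carries a unique code with $183$ points
and minimal angular distance $\pi/3$. We treat the codes with at most one point at
distance less than $\pi/3$ from the pole, which include all codes containing the
pole. The proof rests on a sharp bound of $182$ points for the strip between the
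equator and latitude $\pi/6$, obtained from one explicit polynomial. We do not
prove the theorem at full strength: the remaining codes are still excluded only by
the original computer calculation.
\end{abstract}

\maketitle

\section{Introduction}

In this paper we ask how much of the one-sided kissing problem in dimension $8$ can
be solved without a computer. A \emph{$\pi/3$-code} is a subset of $S^7$ in which
distinct points have inner product at most $1/2$. We fix a pole $e\in S^7$, call
$e\cdot x$ the \emph{height} of $x$, and consider codes in the hemisphere and in the
strip
\[
H=\{x\in S^7: e\cdot x\ge 0\},\qquad Z=\{x\in S^7: 0\le e\cdot x\le 1/2\}.
\]
If the roots of $\mathsf{E}_8$ are scaled to unit length and $e$ is one of them, then
$126$ roots have height $0$ and $56$ have height $1/2$. This gives a code with $182$
points in $Z$ and, after adding $e$, a code with $183$ points in $H$.

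Codes in strips and caps were studied by Agrell, Vardy, and Zeger \cite{AVZ} and by
Barg and Musin \cite{BM}. For the hemisphere, Musin \cite{Musin} obtained the upper
bound $186$. Bachoc and Vallentin \cite{BVcaps} lowered it to $183$ by semidefinite
programming and conjectured that the optimal code is unique. Dostert, de Laat, and
Moustrou proved this \cite[Theorem~4.2]{DLM}. They round a numerical solution of a
semidefinite program in $37651$ variables to an exact one, find the possible heights
and inner products with Sturm sequences, and finish with the classification of root
lattices. We know of no other proof.

\medskip

Our aim was a short proof of this theorem, and we reach it only in part. We show that
a $\pi/3$-code in $Z$ has at most $182$ points, and we deduce uniqueness among the
$183$-point codes in $H$ that have \emph{at most one point outside $Z$}; see
Section~\ref{sec:applications}. Both statements also follow from \cite{DLM}. The
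contribution here is a proof that can be checked with pencil and paper and uses none
of the computations in \cite{BVcaps,DLM,Musin}. Section~\ref{sec:gap} states exactly
what is missing for the full theorem.

\medskip

The method is the two-point bound of Bachoc and Vallentin \cite{BVcaps}, which extends
the linear programming bound of Delsarte, Goethals, and Seidel \cite{DGS}; see
Section~\ref{sec:bound}. Two choices keep the solution small. We let the polynomial
depend on the two heights only through their product, and we give each point a weight
that is a rational function of its height. Positive definiteness then comes down to
a single identity of degree two; see Section~\ref{sec:solution}. For uniqueness we
only need the heights of the points. Reflecting in the equator, as in
\cite[Theorem~9]{BM}, then produces a code with $240$ points, and these were
classified by Bannai and Sloane \cite{BS}.

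\section{A two-point bound for the strip}\label{sec:bound}

\subsection{Invariant kernels}

A symmetric function $K\colon X\times X\to\R$ is a \emph{positive definite kernel} if
all finite matrices $(K(x_i,x_j))_{i,j}$ are positive semidefinite. Every kernel
$f(x)f(y)$ has this property, and so do products and nonnegative linear combinations
of positive definite kernels.

For $x\in Z$ set
\[
a_x=4(e\cdot x)^2\in[0,1],\qquad \bar x=2\big(x-(e\cdot x)e\big)\in e^\perp\cong\R^7,
\]
so that $\|\bar x\|^2=4-a_x$. To a pair $x,y\in Z$ we attach the numbers
\[
a=a_x,\quad b=a_y,\quad z=\bar x\cdot\bar y,\quad \kappa=ab,\quad \rho=(4-a)(4-b).
\]
Let $y'$ be the mirror image of $y$ in $e^\perp$. Then $4\,x\cdot y=z+\sqrt\kappa$ and
$4\,x\cdot y'=z-\sqrt\kappa$. For distinct points of a $\pi/3$-code the first number
is at most $2$ and the second is at least $-4$, so $(a,b,z)$ belongs to
\[
\Theta=\big\{(a,b,z): 0\le a,b\le1,\ |z+1|\le 3-\sqrt{ab}\big\}.
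\]

Define $Q_0=1$, $Q_1=z$, and
\begin{equation}\label{eq:rec}
Q_{k+1}=zQ_k-\frac{k(k+4)}{(2k+3)(2k+5)}\,\rho\,Q_{k-1}.
\end{equation}
Up to positive constants these are the kernels $Q_k^{7}$ of
\cite[Theorem~2.1]{BVcaps}.

\begin{proposition}\label{prop:kernels}
Each $Q_k$ is a positive definite kernel on $Z$.
\end{proposition}

\begin{proof}
For $\rho=1$, equation \eqref{eq:rec} is the recurrence of the monic Gegenbauer
polynomials $p_k$ with parameter $5/2$. By Schoenberg's theorem \cite{Schoenberg},
$p_k(\xi\cdot\eta)$ is a positive definite kernel on $S^6$. It remains to note that
\[
Q_k=\|\bar x\|^k\,\|\bar y\|^k\,
p_k\Big(\frac{\bar x}{\|\bar x\|}\cdot\frac{\bar y}{\|\bar y\|}\Big).\qedhere
\]
\end{proof}

\subsection{Derivation of the bound}

Consider a polynomial $F(a,b,z)=\sum_k F_k(a,b)Q_k$, a function
$w\colon[0,1]\to(0,\infty)$, and a number $M>0$. Put
\[
D(a)=F(a,a,4-a),\qquad G(a)=126\,w(0)F_0(a,0)+56\,w(1)F_0(a,1).
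\]
We call $(F,w,M)$ \emph{feasible} if
\begin{itemize}
\item[(a)] $F\le0$ on $\Theta$;
\item[(b)] every $F_k$ is a positive definite kernel on $[0,1]$;
\item[(c)] $w^2D\le M\le wG$ on $[0,1]$, and $w(a)G(a)=M$ if and only if
$a\in\{0,1\}$.
\end{itemize}
For finitely supported signed measures on $[0,1]$ we write
$\langle\mu,\nu\rangle=\iint F_0\,d\mu\,d\nu$ and $\|\mu\|^2=\langle\mu,\mu\rangle$,
which is nonnegative by (b). We compare a code $C\subseteq Z$ with the
$\mathsf{E}_8$ configuration through the measures
\[
\mu_C=\sum_{x\in C}w(a_x)\,\delta_{a_x},\qquad
\nu=126\,w(0)\,\delta_0+56\,w(1)\,\delta_1 .
\]

\begin{lemma}\label{lem:bound}
If $(F,w,M)$ is feasible and $C$ is a $\pi/3$-code in $Z$, then
\begin{equation}\label{eq:main}
\|\mu_C-\nu\|^2+2\sum_{x\in C}\big(w(a_x)G(a_x)-M\big)\le M\,(182-|C|).
\end{equation}
In particular $|C|\le182$.
\end{lemma}

\begin{proof}
Let
\[
S=\sum_{x,y\in C}w(a_x)w(a_y)\,F(a_x,a_y,\bar x\cdot\bar y).
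\]
By (a) the terms with $x\ne y$ are nonpositive, and by (c) each remaining term is at
most $M$. By (b) and Proposition~\ref{prop:kernels}, each $F_kQ_k$ makes a nonnegative
contribution to $S$, and the contribution for $k=0$ is $\|\mu_C\|^2$. Hence
$\|\mu_C\|^2\le S\le M|C|$. The definition of $G$ gives
\[
\langle\mu_C,\nu\rangle=\sum_{x\in C}w(a_x)G(a_x),\qquad
\|\nu\|^2=126\,w(0)G(0)+56\,w(1)G(1)=182M.
\]
Expanding $\|\mu_C-\nu\|^2$ now yields \eqref{eq:main}, whose left-hand side is a sum
of nonnegative terms.
\end{proof}

\subsection{Information from equality}

When $|C|=182$, every term on the left of \eqref{eq:main} vanishes. Together with (c)
this gives the following complementary slackness conditions.

\begin{corollary}\label{cor:slack}
If $(F,w,M)$ is feasible and $C$ is a $\pi/3$-code in $Z$ with $182$ points, then
every point of $C$ has height $0$ or $1/2$, and $\|\mu_C-\nu\|^2=0$.
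\end{corollary}

\section{The explicit solution}\label{sec:solution}

For distinct points of the $\mathsf{E}_8$ configuration in $Z$, either $\kappa=0$ and
$z\in\{-4,-2,0,2\}$, or $\kappa=1$ and $z\in\{-3,-1,1\}$. We interpolate between two
polynomials that vanish on these sets. Let
\begin{align*}
A(z)&=z^2(z+2)^2(z-2)(z+4)^2,\\
B(z)&=(z+1)^2(z-1)(z+3)\,q(z),\qquad q(z)=z^3+6z^2+2z+9,\\
L(z)&=8(z^4+2z+2).
\end{align*}
Up to scaling, $A(z)/(z+4)$ is the polynomial with which Levenshtein \cite{Lev} and
Odlyzko and Sloane \cite{OS} determined the kissing number in dimension $8$. Likewise
$B/q$ is the usual linear programming polynomial for the $56$-point code in $S^6$.

\begin{proposition}\label{prop:feasible}
The following triple is feasible:
\[
F=(1-\kappa)A(z)+\kappa B(z)-\kappa(1-\kappa)L(z),\qquad
w(a)=\frac{4}{4-3a+a^2},\qquad M=73728.
\]
\end{proposition}

The next three subsections prove (a), (b), and (c).

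\subsection{The sign condition}

Let $(a,b,z)\in\Theta$ and $s=|z+1|$. Then $s\le3$ and $-4\le z\le2$, and
\[
A=(s^2-1)^2(s^2-9)(z+4)\le0,\qquad B=s^2(s^2-4)\,q .
\]
Moreover $q=z^2(z+6)+(2z+9)>0$ and $L/8=(z^2-\frac12)^2+(z+1)^2+\frac34>0$. So if
$s\le2$, all three terms of $F$ are nonpositive.

Now let $2<s\le3$. The definition of $\Theta$ gives
\[
\kappa\le(3-s)^2,\qquad\text{hence}\qquad 1-\kappa\ge(s-2)(4-s).
\]
We show that $\kappa B$ is outweighed by one of the other two terms.

Suppose $z=-1-s$, so that $-4\le z<-3$. Then $q=(z-2)(z+4)^2+2z+41\le35$. Also
$L-7z^4=z(z^3+16)+16>0$ and $z^4=(s+1)^4\ge s^2(s+2)^2$. Since $(4-s)(s+2)\ge5$, we get
\[
(1-\kappa)L\ge7(s-2)(4-s)\,s^2(s+2)^2\ge35\,s^2(s^2-4)\ge B,
\]
and therefore $F\le(1-\kappa)A\le0$.

Suppose $z=s-1$, so that $1<z\le2$. Then
$(3-s)q=18-z(z-1)(z^2+5z-5)\le18$, which gives
\[
\kappa B\le(3-s)(s-2)\cdot18\,s^2(s+2).
\]
On the other hand,
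\[
-(1-\kappa)A\ge(3-s)(s-2)\cdot(4-s)(s+3)^2(s^2-1)^2 .
\]
On $[2,3]$ the function $(4-s)(s+3)^2$ decreases to $36$, and
$(s^2-1)^2\ge\frac9{16}s^4\ge\frac9{16}s^2(s+2)$. As $36\cdot\frac9{16}>18$, we obtain
$(1-\kappa)A+\kappa B\le0$. This proves (a).

\subsection{Positive definiteness}

With $c=8\kappa^2+25\kappa-8$, multiplying out gives
\begin{align*}
F={}&z^7+10z^6+28z^5+cz^4+(141\kappa-128)z^3+(120\kappa-128)z^2\\
&+(16\kappa^2-58\kappa)z+16\kappa^2-43\kappa .
\end{align*}
From \eqref{eq:rec} we find
\begin{align*}
z^2&=Q_2+\tfrac17\rho, &
z^5&=Q_5+\tfrac{10}{13}\rho Q_3+\tfrac5{33}\rho^2Q_1,\\
z^3&=Q_3+\tfrac13\rho Q_1, &
z^6&=Q_6+\rho Q_4+\tfrac{45}{143}\rho^2Q_2+\tfrac5{231}\rho^3,\\
z^4&=Q_4+\tfrac6{11}\rho Q_2+\tfrac1{21}\rho^2, &
z^7&=Q_7+\tfrac{21}{17}\rho Q_5+\tfrac7{13}\rho^2Q_3+\tfrac{35}{429}\rho^3Q_1 .
\end{align*}
Thus $F_7=1$, $F_6=10$, $F_5=28+\frac{21}{17}\rho$, and
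\begin{align*}
F_4&=c+10\rho,\\
F_3&=141\kappa-128+\tfrac{280}{13}\rho+\tfrac7{13}\rho^2,\\
F_2&=120\kappa-128+\tfrac6{11}c\rho+\tfrac{450}{143}\rho^2,\\
F_1&=16\kappa^2-58\kappa+\tfrac13(141\kappa-128)\rho+\tfrac{140}{33}\rho^2
     +\tfrac{35}{429}\rho^3,\\
F_0&=16\kappa^2-43\kappa+\tfrac17(120\kappa-128)\rho+\tfrac1{21}c\rho^2
     +\tfrac{50}{231}\rho^3 .
\end{align*}
The kernels $\kappa$ and $\rho$ are positive definite, and so is
\[
\sigma=3\kappa+\rho-12=4(1-a)(1-b).
\]
This identity removes all negative coefficients:
\begin{align*}
F_4&=\sigma+4+22\kappa+9\rho+8\kappa^2,\\
F_3&=11\sigma+4+108\kappa+\tfrac{137}{13}\rho+\tfrac7{13}\rho^2,\\
F_2&=(11+2\rho)\sigma+4+87\kappa+\tfrac1{11}(95+84\kappa+48\kappa^2)\rho
     +\tfrac{164}{143}\rho^2,\\
F_1&=(5\kappa+4\rho)\sigma+2\kappa+\kappa^2+(\tfrac{16}3+30\kappa)\rho
     +\tfrac8{33}\rho^2+\tfrac{35}{429}\rho^3,\\
F_0&=(4\kappa+2\rho+\tfrac15\rho^2)\sigma+5\kappa+4\kappa^2+\tfrac17(40+50\kappa)\rho\\
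   &\qquad+\tfrac1{105}(2+62\kappa+40\kappa^2)\rho^2+\tfrac{19}{1155}\rho^3 .
\end{align*}
Every $F_k$ is a polynomial in $\kappa,\rho,\sigma$ with nonnegative coefficients,
which proves (b).

\subsection{Checking the weight}

The function $w$ is positive, with $w(0)=1$ and $w(1)=2$. To compute $G$ we evaluate
$F_0$ at $(\kappa,\rho)=(0,16-4a)$ and $(a,12-3a)$. To compute $D$ we evaluate $F$ at
$\kappa=a^2$, $z=4-a$. The results are
\begin{align*}
G(a)&=73728-53200a+20224a^2-4272a^3+384a^4,\\
D(a)&=73728-116736a+92461a^2-40054a^3+11532a^4\\
    &\qquad-3209a^5+831a^6-129a^7+8a^8 .
\end{align*}
Writing $r=1-a$, we obtain
\begin{align*}
G-M/w&=16\,ar\,(131+243a-24a^2),\\
M/w^2-D&=ar\,(686+4345r+98r^2+709r^3+225r^4+73r^5+8r^6).
\end{align*}
Both expressions vanish at $a=0$ and $a=1$ and are positive in between. This proves
(c), and with it Proposition~\ref{prop:feasible}.\qed

\section{Applications}\label{sec:applications}

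\subsection{Codes in the strip}

\begin{lemma}\label{lem:strip}
A $\pi/3$-code $C$ in $Z$ has at most $182$ points. If $|C|=182$, then $126$ of its
points have height $0$ and the other $56$ have height $1/2$.
\end{lemma}

\begin{proof}
The bound follows from Lemma~\ref{lem:bound} and Proposition~\ref{prop:feasible}.
Let $|C|=182$. By Corollary~\ref{cor:slack} there is an integer $j$ such that $126+j$
points have height $0$ and $56-j$ points have height $1/2$. Then
$\mu_C-\nu=j(\delta_0-2\delta_1)$, and the same corollary gives
\[
0=j^2\big(F_0(0,0)-4F_0(0,1)+4F_0(1,1)\big)
 =j^2\cdot\frac{114688-4\cdot23040+4\cdot50112}{231}.
\]
Hence $j=0$.
\end{proof}

\subsection{Codes in the hemisphere}

We use the following theorem of Bannai and Sloane \cite{BS}: every $\pi/3$-code in
$S^7$ with $240$ points is the image, under an orthogonal map, of the set of
$\mathsf{E}_8$ roots scaled to unit length.

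\begin{theorem}\label{thm:main}
Let $C$ be a $\pi/3$-code in $H$ with at most one point of height greater than $1/2$.
Then $|C|\le183$. If $|C|=183$, then $C=R\cap H$, where $R$ is an $\mathsf{E}_8$ root
system of unit vectors containing $e$. Such a code is unique up to orthogonal maps
fixing $e$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:strip} gives $|C|\le|C\cap Z|+1\le183$. In the case of equality it also
shows that the set $U$ of points of $C$ at height $1/2$ has $56$ elements. The mirror
image of $y\in U$ is $y'=y-e$, which has height $-1/2$. So the set
\[
R=C\cup\{y':y\in U\}\cup\{-e\}
\]
has $183+56+1=240$ points.

We claim that $R$ is a $\pi/3$-code. For $x\in C$ and $y\in U$ we have
$x\cdot y'=x\cdot y-e\cdot x$, which is at most $1/2$ if $x\ne y$ and equals $1/2$ if
$x=y$. Reflection preserves the inner products within $U$. Finally, every point of $R$
other than $-e$ has height at least $-1/2$, so its inner product with $-e$ is at most
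$1/2$.

By the theorem of Bannai and Sloane, $R$ is an $\mathsf{E}_8$ root system. It contains
$e$ because $R=-R$, and $C=R\cap H$ by construction. Uniqueness follows because the
Weyl group of $\mathsf{E}_8$ is transitive on the roots.
\end{proof}

Adding $e$ to a code in $Z$ shows that the $182$-point code in the strip is unique as
well.

\begin{corollary}\label{cor:cases}
A $\pi/3$-code $C$ in $H$ with $183$ points is the $\mathsf{E}_8$ configuration if
one of the following holds:
\begin{itemize}
\item[(i)] $e\in C$;
\item[(ii)] $C$ is invariant under the map $x\mapsto2(e\cdot x)e-x$;
\item[(iii)] no point of $C$ has height in $(1/2,\sqrt3/2]$.
\end{itemize}
\end{corollary}

\begin{proof}
In case (i) all points other than $e$ lie in $Z$. The map in (ii) is an involution
whose only fixed point in $H$ is $e$, and $183$ is odd, so (ii) implies (i). In case
(iii) the points outside $Z$ are at distance less than $\pi/6$ from $e$, so there is at
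most one of them. In each case Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{The remaining case}\label{sec:gap}

By Corollary~\ref{cor:cases}, the full uniqueness theorem is equivalent to the
statement that no $183$-point $\pi/3$-code in $H$ has a point of height in
$(1/2,\sqrt3/2]$. We have not proved this statement. It is true by
\cite[Lemma~4.1(i)]{DLM}, but that lemma depends on the large exact solution that we
set out to avoid. Our polynomial cannot be used above the strip, because
\[
F(a,b,-1)=(\kappa-1)(8\kappa+27)
\]
is positive for $\kappa>1$, while $z=-1$ is allowed for two points slightly above
height $1/2$.

\end{document}
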